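# Polynomial Inapproximability of the Shortest Path Improvement Problem under the Hamming Distance on Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guan, Wang, He and Sackey proved a logarithmic lower bound on the approximation ratio of the shortest path improvement problem under the sum-type Hamming distance. We show that, for some absolute constant $\delta>0$, approximation within $|V|^{\delta}$ is NP-hard, where $V$ is the vertex set. This holds even for planar networks of maximum degree three in which every edge has length 1, lower bound 0 and cost 1. The construction also gives polynomial-factor NP-hardness for planar length-constrained Steiner forest. In both results the distance bounds may not be violated.

**Key words:** *shortest path improvement problem, Hamming distance, inapproximability, planar graph, length-constrained network design*

**Mathematics Subject Classification:** *68Q17, 68Q25, 90B10*

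## 1 Introduction

A shortest path improvement problem asks which edges of a network should be shortened so that prescribed pairs of vertices become close. Zhang and Lin [21] studied it under the $l_1$ norm. Under the Hamming distance, each modified edge incurs a fixed charge, as when a road is repaired.

Formally, let $G=(V,E,w,l,c)$ be a connected undirected network with lengths $w$, lower bounds $0\le l\le w$ and costs $c$. We are given pairs $(f_k,t_k)$ and bounds $d_k$ for $1\le k\le r$. Write $d_{w^*}(k)$ for the distance between $f_k$ and $t_k$ under lengths $w^*$. The **SPIH** problem is

$$
\begin{array}{lll}
\min & \sum_{e:\,w^*(e)\ne w(e)}c(e)\\
\text{s.t.} & d_{w^*}(k)\le d_k, & 1\le k\le r,\\
& l(e)\le w^*(e)\le w(e), & e\in E.
\end{array}\tag{1.1}
$$

Zhang, Zhang and Qi [20] proved that SPIH is strongly NP-hard, and algorithms for special networks were given in [18]. Zhang et al. [19] obtained logarithmic inapproximability by a reduction from Set Cover. Their networks have $w\equiv1$, $l\equiv0$ and $c\equiv1$.

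The strongest published lower bound that we know comes from Dodis and Khanna [7], whose problem of adding links to meet a distance bound is a special case of SPIH. On general graphs with nonuniform costs, it excludes the ratio $2^{\log^{1-\varepsilon}|V|}$ unless NP has quasi-polynomial algorithms.

On the algorithmic side, Grigorescu, Kumar and Lin [10] gave an $\tilde O(|V|^{4/5+\varepsilon})$-approximation for the related pairwise weighted spanner problem with polynomially bounded integer lengths. Much better ratios are known on planar graphs if the bounds may be exceeded. Following Chekuri and Jain [3], Hershkowitz et al. [12] gave an $O(\varepsilon^{-2}\log^5r)$-approximation for planar length-constrained Steiner forest that exceeds the bound by a factor $1+\varepsilon$.

Our main result, Theorem 3.6, is that approximating SPIH within $|V|^\delta$ is NP-hard on planar networks of maximum degree three with $w\equiv1$, $l\equiv0$ and $c\equiv1$. Compared with [7], the ratio is larger, the complexity assumption is weaker and the networks are more restricted. Corollary 3.7 shows that the length slack in the forest algorithm of [12] cannot be removed unless P = NP. Our constant $\delta$ is very small, and we do not compute it.

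The proof first encodes Subset Sum by monotone formulas. It then draws each formula along a straight line and lets the drawings share the edges that represent variables. The formulas give a gap version of minimum monotone satisfying assignment [1, 6], with additional properties needed for the drawing. We use the following earlier ideas.

- Hashing to isolate a few true inputs of a monotone circuit appears in Marx [14].
- Lemma 2.5 is modelled on two-server private information retrieval [4].
- Lemma 2.6 combines Savitch's bisection [16] with backtracking as in noisy search [8] and interactive coding [17]. Small-bias hash seeds are used as in [11].
- Convexity makes straight lines the only shortest paths, as in lower bounds for distance preservers [5].
- Lemma 3.1 is the standard Weyl–Gowers differencing argument [9].

Section 2 constructs the formulas. Section 3 gives the planar reduction and proves the main theorem. Section 4 concludes.

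## 2 Monotone Formulas for the Subset Sum Problem

In this section we construct formulas that distinguish yes-instances from no-instances, even when polynomially many answers may be offered to each question.

### 2.1 Definitions and preliminary lemmas

The Subset Sum problem asks, for nonnegative integers $a_0,\dots,a_n$, whether $\sum_{i=1}^nY_ia_i=a_0$ for some $Y\in\{0,1\}^n$. It is NP-complete [13]. By padding with zeros, we assume that every $a_i<2^n$ and that $n$ exceeds a sufficiently large constant. Put

$$\lambda=44\lceil\log_2n\rceil,\qquad L=2^\lambda\ge n^{44}.$$

A string is *short* if it has $O(\lambda)$ bits. The lemmas below are composed a bounded number of times, so all implied constants in the final construction are absolute.

Formulas use AND and OR gates of arbitrary fan-in and may contain constants. The *span* of a leaf is 1. The span of an AND is the sum of the spans of its children, and that of an OR is their maximum.

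**Definition 2.1.** A *scheme* consists of a short, uniformly random *seed* $\xi$ and a set of *slots*. Each slot $j$ has a *view*, which is a set of seed positions. An *atom* $[j,a]$ consists of a slot and a short *answer* $a$.

A *list assignment* gives each slot $j$ a set $S_j(\xi)$ of at most $L$ answers, depending only on the bits of $\xi$ in its view. The atom $[j,a]$ is then true if $a\in S_j(\xi)$. The assignment is *simple* if every list has one element.

Consider a layered graph with layers $0,\dots,m$, each a copy of $\{0,1\}^q$. Its arcs are described by Boolean variables $e_i(y,y')$ for $1\le i\le m$. A *run* is a sequence of states $y_0,\dots,y_m$ for which every $e_i(y_{i-1},y_i)$ is true.

**Definition 2.2.** An *$(m,q)$-simulator of load $N$* is a scheme with at most $N$ slots, together with formulas $\Psi_\xi(y_0)$ in the atoms and arc variables, one for each seed $\xi$ and state $y_0$. The formulas have span at most $N$, are constructible in time $n^{O(1)}$, and satisfy the following conditions.

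**(C)** For each sequence $y_0,\dots,y_m$ there is a simple assignment such that, whenever the sequence is a run, $\Psi_\xi(y_0)$ is true for all $\xi$.

**(S)** Fix any values of the arc variables and any list assignment. With probability at least $1-N/L$ over $\xi$, every $y_0$ for which $\Psi_\xi(y_0)$ is true starts a run.

A simulator also serves for fewer layers: set all arcs in the surplus layers to true.

**Lemma 2.3** ([2, 15])**.** For every $k$ and $0<\varepsilon<1$ there is a map from seeds of $O(\log(k/\varepsilon))$ bits to $\mathbb F_2^k$, computable in time $\mathrm{poly}(k,1/\varepsilon)$, such that $|\mathbb E(-1)^{\ell}|\le\varepsilon$ for every nonzero linear form $\ell$ in the output.

We call such a map *$\varepsilon$-biased*. By Fourier expansion, $j$ linearly independent forms vanish simultaneously with probability at most $2^{-j}+\varepsilon$.

For $q=O(\lambda)$, fix a field $\mathbb F$ of characteristic two and size $2^{O(\lambda)}$, with $|\mathbb F|\ge L(16\cdot2^qL^4)^2$. Regard $\{0,1\}^q$ as a subset of $\mathbb F$. The *fingerprint* of $(Y_1,\dots,Y_k)$ at $\alpha\in\mathbb F$ is $\sum_iY_i\alpha^i$.

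**Lemma 2.4.** Let $m\le L$. For $1\le k\le m$ and $\alpha\in\mathbb F$, let $A_k(\alpha),A'_k(\alpha)\subseteq\mathbb F$ have size at most $L$. Say that $Y\in(\{0,1\}^q)^m$ *passes* at $(\alpha,\alpha')$ if, for every $k$, the fingerprints of $(Y_1,\dots,Y_k)$ at $\alpha$ and $\alpha'$ belong to $A_k(\alpha)$ and $A'_k(\alpha')$, respectively.

Then there is a set $\mathcal Y$ of at most $16\cdot2^qL^4$ strings such that, with probability at least $1-1/L$ over independent uniform $\alpha,\alpha'$, every passing string belongs to $\mathcal Y$.

*Proof.* Put $\rho=1/(4\cdot2^qL^3)$ and $J=4L/\rho=16\cdot2^qL^4$. Call a string of length $k$ *popular* if its fingerprint lies in $A_k(\alpha)\cup A'_k(\alpha)$ for at least a fraction $\rho$ of all $\alpha$. The empty string is popular.

We bound the number of popular strings by the usual Johnson-type count. Distinct strings of length $k$ have equal fingerprints at no more than $m$ points. Suppose that $J$ strings of length $k$ are popular. Count those whose fingerprints lie in $A_k(\alpha)\cup A'_k(\alpha)$, subtract the colliding pairs, and average over $\alpha$. This gives

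$$2L\ge J\rho-\frac{J^2m}{2|\mathbb F|}\ge4L-\frac12,$$

a contradiction. Let $\mathcal Y$ consist of the popular strings of length $m$.

A string outside $\mathcal Y$ has a shortest unpopular prefix, which extends a popular string by one symbol. There are at most $mJ2^q$ such extensions. Each has both fingerprints in the required lists with probability less than $\rho^2$. Finally, $mJ2^q\rho^2\le1/L$. □

### 2.2 Construction of simulators

We start with very few layers. The idea is that one short string can single out a state from the list of every layer at once.

**Lemma 2.5.** If $1\le m\le\frac12\log_2\lambda$ and $q=O(\lambda)$, there is an $(m,q)$-simulator of load $3m$.

*Proof.* Let $\mathbb K$ be the field with $2^f$ elements, where $f=\lceil12\lambda/2^m\rceil\ge12\sqrt\lambda$. For large $n$ we have $q\le2^{f/2}$. Identify a state $y$ with the polynomial $y(X)=\sum_{k=1}^qy^{(k)}X^k$ whose coefficients are its bits.

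The seed is a family $(u_v)_{v\in\{0,1\}^m}$ of elements of $\mathbb K$. Write $v^i$ for $v$ with its $i$-th bit flipped. There are $m$ slots, and slot $i$ views those $u_v$ with $v_i=1$.

An answer to slot $i$ is a state $y$ together with elements $g_v\in\mathbb K$ for all $v$ with $v_i=1$. It *fits* a family $\beta=(\beta_v)_{v\in\{0,1\}^m}$ of elements of $\mathbb K$ if

$$\beta_v=g_v+y(u_{v^i})\qquad\text{whenever }v_i=1.$$

Seeds, answers and the families $\beta$ are all short. Writing $y_a$ for the state in an answer $a$, define

$$\Psi_\xi(y_0)=\bigvee_\beta\ \bigwedge_{i=1}^m\ \bigvee_{a,a'}\big([i-1,a]\wedge[i,a']\wedge e_i(y_a,y_{a'})\big).$$

Here $a$ and $a'$ range over the answers to slots $i-1$ and $i$ that fit $\beta$. For $i=1$, omit $a$ and its atom and use $y_0$ in place of $y_a$. The span is at most $3m$.

For (C), let slot $i$ answer $y_i$ and $g_v=\sum_{j\ne i}y_j(u_{v^j})$. This depends only on its view, since flipping bit $j\ne i$ preserves $v_i=1$. All these answers fit $\beta_v=\sum_{j=1}^my_j(u_{v^j})$.

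For (S), condition on the view of slot $i$, which fixes its list. Two answers $(y,g)$ and $(y',g')$ with $y\ne y'$ can fit a common $\beta$ only if

$$(y-y')(u_{v^i})=g'_v-g_v\qquad\text{whenever }v_i=1.$$

The polynomial $y-y'$ is nonconstant of degree at most $q$. Its $2^{m-1}$ arguments lie outside the view and are independent and uniform. The probability is therefore at most $(q2^{-f})^{2^{m-1}}\le L^{-3}$.

Thus, with probability at least $1-m/L$, no list contains such a pair. Then, for each $\beta$, all listed answers to a slot that fit $\beta$ have the same state. If the formula is true, these states form a run from $y_0$. □

The next lemma increases the number of layers exponentially. Its formula searches for a missing arc by bisection, but records only a few checksum bits at each step.

**Lemma 2.6.** Let $1\le h\le\lambda$. Suppose that $(3h+3,q')$-simulators of load $N$ exist for every $q'=O(\lambda)$. Then, for every $q=O(\lambda)$, there is a $(2^h,q)$-simulator of load $27^h(3N+6h+6)$.

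*Proof.* Put $m=2^h$ and $T=3h$. Consider the binary tree obtained by repeatedly bisecting $[0,m]$ into unit intervals. A *walk* $\omega=(I_0,\dots,I_T)$ starts at the root and moves to a neighbour at each step. There are at most $27^h$ walks.

Let $D_t$ be the set of endpoints and integer midpoints of $I_0,\dots,I_t$. A *history* for $\omega$ is a map $Y:D_T\to\{0,1\}^q$. We also regard it as a string of at most $3h+3$ symbols, in increasing order of position. It is *locally valid* if $e_i(Y(i-1),Y(i))$ is true whenever $i-1,i\in D_T$.

**Construction.** Put $Q=27^h\cdot16\cdot2^qL^4$, and let $b$ be the least integer with

$$2^{bh}\ge2\cdot27^hQ^2L.\tag{2.1}$$

Then $bT=O(\lambda)$. Use one $2^{-bh}$-biased map to generate all entries of the $b\times q$ binary matrices $C_{t,i}$, for $0\le t<T$ and $0\le i\le m$. The $t$-th *checksum* of $(\omega,Y)$ is

$$\sum_{i\in D_t}C_{t,i}Y(i)\in\mathbb F_2^b.$$

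The seed has four independent parts: $\alpha\in\mathbb F$, $\alpha'\in\mathbb F$, the seed for the matrices, and an inner seed.

For each walk and each prefix length $k$ of its histories, introduce two fingerprint slots. One views only $\alpha$, and the other only $\alpha'$.

For a walk with $D_T=\{i_1<\dots<i_p\}$, define an auxiliary layered graph with $p$ steps and short states

$$(y,z,a,a')\in\{0,1\}^q\times(\mathbb F_2^b)^T\times\mathbb F^2.$$

In step $k$, the arc from $(y,z,a,a')$ to $(\tilde y,\tilde z,\tilde a,\tilde a')$ is false unless all of the following hold:

- $\tilde a=a+\tilde y\alpha^k$ and $\tilde a'=a'+\tilde y(\alpha')^k$;
- $\tilde z_t=z_t+C_{t,i_k}\tilde y$ if $i_k\in D_t$, and $\tilde z_t=z_t$ otherwise;
- $\tilde y=y$ if $k=1$, and $\tilde z=0$ if $k=p$.

If they hold, the arc is the conjunction of the atoms giving $\tilde a$ and $\tilde a'$ to the two fingerprint slots. We also conjoin $e_{i_k}(y,\tilde y)$ when $k>1$ and $i_k=i_{k-1}+1$. Runs from $(y_0,z,0,0)$ then correspond exactly to locally valid histories that start with $y_0$, have checksums $z$ and pass at $(\alpha,\alpha')$.

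Apply the assumed simulator to this graph, using the inner seed and a separate set of slots for each walk. Add the other three parts of the seed to the views of these slots. Let $\Psi^\omega(y_0,z)$ be the resulting formula for the starting state $(y_0,z,0,0)$. Define

$$\Psi_\xi(y_0)=\bigvee_{z_0}\bigwedge_{I_1}\bigvee_{z_1}\bigwedge_{I_2}\cdots\bigvee_{z_{T-1}}\bigwedge_{I_T}\Psi^\omega(y_0,z),\tag{2.2}$$

where $I_{t+1}$ ranges over the neighbours of $I_t$. This formula has size $2^{O(\lambda)}$ and span at most $27^h\cdot3N$. There are at most $27^h(N+6h+6)$ slots.

**Proof of (C).** For each walk, use the restriction of the given sequence as its history. Answer the fingerprint slots truthfully, and answer the inner slots by (C) for the corresponding auxiliary run. In (2.2), choose the true checksum $z_t$. This is possible because it does not depend on the walk after $I_t$.

**Proof of (S).** Fix the arcs and the list assignment. Call a state in layer $i$ *good* if a path of true arcs leads from it to layer $m$, and *bad* otherwise. All states in layer $m$ are good.

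Lemma 2.4 gives a set $\mathcal Y_\omega$ for each walk. Let $\mathcal L$ consist of the pairs $(\omega,Y)$ such that $Y\in\mathcal Y_\omega$, $Y$ is locally valid and $Y(0)$ is bad. This set does not depend on the seed, and $|\mathcal L|\le Q$.

The *time-$t$ prefix* of a member of $\mathcal L$ is $\pi_t=(I_0,\dots,I_t;Y|_{D_t})$, and $\pi_{-1}$ is empty. The *weight* $\mu(\pi)$ of a prefix is the number of members of $\mathcal L$ that extend it.

*Step 1: advice.* Given $\pi_t$, descend from the root as long as the current interval is one of $I_0,\dots,I_t$. Go to the left half if the state of $Y$ at the midpoint is good, and to the right half otherwise.

Every interval reached has both endpoints in $D_t$, with a bad state on the left and a good state on the right. By local validity it is not a unit interval. The descent therefore stops at an unvisited interval, called the *target*. The *advice* of $\pi_t$ is the move from $I_t$ towards its target.

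The target at time $T$ lies in the subtree of the target at time $t$. The interval $I_t$ does not, because every ancestor of a visited interval has been visited. Following the advice thus decreases the distance to the final target by one, and any other move increases it by one. This distance starts at no more than $h$, and there are $3h$ moves. Hence *every member of $\mathcal L$ disobeys its own advice at least $h$ times*.

*Step 2: certificates.* A *certificate* consists of:

- a member of $\mathcal L$, with prefixes $\pi_t$;
- disjoint integer intervals $[t'_1,t_1]<\dots<[t'_k,t_k]$ in $[0,T-1]$, containing at least $h$ times in total;
- for each $j$, a time-$t_j$ prefix, called a *rival*, of weight at least $\mu(\pi_{t_j})$. The rival has the same walk as $\pi_{t_j}$ and extends $\pi_{t'_j-1}$, but does not extend $\pi_{t'_j}$.

The certificate *holds* if the $j$-th rival has the same checksums as the chosen member at all times in $[t'_j,t_j]$, for every $j$.

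There are at most $Q$ choices of the member and $3^T$ choices of the intervals. The number of choices of the rivals is at most

$$\prod_{j=1}^k\frac{\mu(\pi_{t'_j-1})}{\mu(\pi_{t_j})}\le Q,$$

because $\mu(\pi_{t'_{j+1}-1})\le\mu(\pi_{t_j})$. So there are at most $27^hQ^2$ certificates.

At each time $t\in[t'_j,t_j]$, the rival and the member differ on $D_t$. Equality of their checksums requires $b$ nonzero linear forms in the matrix entries to vanish. Different times and rows involve disjoint entries. Thus a certificate holds with probability at most $2\cdot2^{-bh}$. By (2.1), the probability that any certificate holds is at most $1/L$.

*Step 3: conclusion.* Except with probability at most $27^h(N+2)/L$, the following three statements are true:

- no certificate holds;
- for every walk, all passing histories lie in $\mathcal Y_\omega$;
- for every walk, the inner simulator satisfies the conclusion of (S).

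For the last statement, we first condition on $\alpha,\alpha'$ and the matrix seed. This fixes the auxiliary arcs.

Assume these statements, and suppose that $\Psi_\xi(y_0)$ is true for a bad $y_0$. Descend through (2.2), choosing a true child at each OR. At the AND following $z_t$, consider the time-$t$ prefixes with the current walk and checksums $z_0,\dots,z_t$. Follow the advice of one of largest weight, or move arbitrarily if there is none.

We reach a true formula $\Psi^\omega(y_0,z)$. Hence some $(\omega,Y)\in\mathcal L$ has checksums $z$. Whenever this member disobeys its advice at time $t$, the prefix that we followed differs from its prefix $\pi_t$. That prefix has at least the weight of $\pi_t$ and the same checksums up to time $t$.

Take the last such time $t$. Use the prefix followed at that time as a rival, and let $t'\le t$ be the first time at which it differs from the member. Repeat with the last disobedient time before $t'$, and so on. The resulting intervals are disjoint and cover all disobedient times. By Step 1 they give a certificate that holds, a contradiction. □

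### 2.3 The formulas

**Theorem 2.7.** From a Subset Sum instance one can construct, in polynomial time, a scheme with at most $2n^5$ slots and formulas $\Phi_\xi$ in its atoms, of span at most $2n^5$, such that:

1. for a yes-instance, some simple assignment makes every $\Phi_\xi$ true;
2. for a no-instance, every list assignment makes $\Phi_\xi$ true with probability at most $1/n$.

*Proof.* Put $h_1=\lceil\log_2n\rceil$ and $h_{i+1}=\lceil\log_2(3h_i+3)\rceil$. For large $n$ we have $3h_3+3\le\frac12\log_2\lambda$. Apply Lemma 2.5, and then Lemma 2.6 with $h=h_3,h_2,h_1$. For every $q=O(\lambda)$, this gives an $(n,q)$-simulator of load $27^{h_1}(\log n)^{O(1)}\le n^5$.

Choose $\alpha,\alpha'$ as in Lemma 2.4 for one-bit symbols. Independently, choose $p$ uniformly among the first $L^6$ primes. For each $k\le n$, introduce two fingerprint slots, viewing only $\alpha$ and only $\alpha'$, respectively.

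Consider the layered graph with states in $\mathbb Z_p\times\mathbb F^2$, encoded as short strings of a common length. For each $Y_k\in\{0,1\}$, step $k$ has an arc that adds $Y_k(a_k,\alpha^k,(\alpha')^k)$ to the state. This arc is the conjunction of the atoms giving the two new fingerprints to their slots. In the last step, keep only the arcs ending with first coordinate $a_0\bmod p$. All other arcs are false.

Let $\Phi_\xi$ be the simulator's formula for the starting state $(0,0,0)$, with the seed bits for $\alpha,\alpha',p$ added to the views of its slots. The bounds on slots and span follow, and (C) gives statement 1.

For statement 2, Lemma 2.4 gives a set $\mathcal Y$ of at most $32L^4$ strings, independent of the seed. For each $Y\in\mathcal Y$, the integer $\sum_iY_ia_i-a_0$ is nonzero and has at most $2n$ prime factors. The probability that $p$ divides one of these integers is at most $64n/L^2\le1/L$. Thus a run from $(0,0,0)$ exists with probability at most $2/L$. By (S), the formula is true with probability at most $(n^5+2)/L\le1/n$. □

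## 3 Inapproximability of the SPIH Problem on Planar Networks

In this section we turn the formulas of Theorem 2.7 into a planar network, and then bound its optimal cost in the two cases.

### 3.1 A reduction from the Subset Sum problem to the SPIH problem

The construction has six steps.

**(1) Normalizing the formulas.** Add a slot with one possible answer, conjoin its atom to every formula, and eliminate constants. If a formula becomes identically false, the input is a no-instance and we stop.

Append fresh seed bits and use them to enlarge all views to a common size $\nu$. The two statements of Theorem 2.7 remain true; for the second, condition on the fresh bits.

By replacing leaves with conjunctions of copies of themselves, arrange that the children of each OR have equal span and that every $\Phi_\xi$ has span exactly $n^6$. Let $F=n^{O(1)}$ bound the number of leaves. Number the leaves of each formula $0,1,\dots$ in written order.

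A *variable* is a triple $v=(j,\eta,a)$, where $j$ is a slot, $\eta\in\{0,1\}^\nu$ and $a$ is an answer. Let $\mathcal V$ be the set of variables, so $|\mathcal V|=n^{O(1)}$. We call $v$ *visible* to $\xi$ if $\xi$ equals $\eta$ on the view of $j$. This has probability $2^{-\nu}$.

Label each leaf of $\Phi_\xi$ by the corresponding visible variable. For a yes-instance, some set of at most $n^62^\nu$ variables satisfies all the formulas.

**(2) Series-parallel networks.** Choose a constant integer $\kappa\ge2$ with

$$\kappa F(2/n)^{\kappa-1}\le1/n,\tag{3.1}$$

and put $K=\kappa n^6$. Replace each leaf by the conjunction of $\kappa$ *copies*.

Represent each copy by a path on three vertices: a source, the copy and a sink. Represent AND by series composition. Represent OR by stacking the networks from bottom to top in written order, identifying their sources and identifying their sinks. Call the resulting network $\mathcal N_\xi$. The formula is true exactly when some left-to-right source–sink path contains only true copies.

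The copies occupy columns $1,\dots,K$. The other vertices, called *junctions*, occupy columns $\frac12,\frac32,\dots,K+\frac12$. Each column has at most $F$ vertices, ordered by the stacking. In an integer column this is the order of the leaf numbers.

By induction on the formula, no two edges have their ends in opposite orders. Any straight-line drawing that respects the columns and their orders therefore has no crossings.

**(3) Demands.** A *type* is a tuple $\theta=(\xi,z_1,\dots,z_\kappa)$ with integers $0\le z_u<F$. Let $\Theta$ be the set of types, and put $W=1+\kappa K|\mathcal V|+\kappa F$. Let $P$ be the least prime with

$$P>\max\{K,\,4n^{20}F2^\nu\},\qquad|\Theta|W\Big((1+\ln P)(\kappa/P)^{2^{-\kappa}}+\frac1P\Big)\le\frac1n.\tag{3.2}$$

Since $\kappa$ is constant, $P=n^{O(1)}$.

Partition $\mathbb Z_P$ into intervals indexed by $\Theta$, with sizes differing by at most one. Let $\tau(s)$ be the index of the interval containing $s^{\kappa+1}\bmod P$. There is one *demand* for each integer pair $(x,s)$ with $0\le x,s<P$. It has *slope* $s$ and type $\tau(s)$.

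**(4) Drawing the demands.** Put $\varepsilon=1/(32F|\mathcal V|)$. Number the pairs $(\beta,v)$, where $0\le\beta<2F$ and $v\in\mathcal V$, lexicographically by $\iota(\beta,v)=0,1,\dots$. A *site* is a tuple $(k,y,\beta,v)$ with integers $1\le k\le K$ and $0\le y<(K+1)P$. It is located at the point

$$(k,\ y+\varepsilon\iota(\beta,v)).$$

For a demand $(x,s)$ of type $(\xi,z_1,\dots,z_\kappa)$, draw $\mathcal N_\xi$ with straight edges as follows.

- If leaf $i$ has label $v$ and its $u$-th copy is in column $k$, place that copy at the site $(k,\,x+ks,\,i+z_u,\,v)$.
- Place the junction of rank $i=0,1,\dots$ in column $X$ at $(X,\,x+Xs+\varepsilon i)$.

The drawing respects the column orders, so it has no crossings. It lies in the strip $0\le Y-x-sX<1/16$, and its edges have slopes within $1/8$ of $s$. Consequently, different demands of equal slope have disjoint drawings. Edges of demands with different slopes meet in at most one point.

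**(5) The planar graph.** Superimpose all drawings and make every intersection a vertex. Call the resulting edges *pieces*. Each piece is *owned* by exactly one demand.

Split each occupied site into two vertices joined by a *site edge*. Attach the pieces on its left to one vertex and those on its right to the other. The graph remains planar. Let $M$ be its number of edges.

Replace every vertex of degree $g$ by a path on $g$ vertices, attaching its incident edges in their cyclic order. This adds fewer than $2M$ *link edges* and gives a planar graph of maximum degree three. The source and terminal of a demand are any vertices of the paths replacing its source and sink.

**(6) Lengths and bounds.** Put

$$H=2FP2^\nu,\qquad B=n^{20}MH.$$

Let $\gamma$ be the least horizontal extent of a piece. The coordinates in step (4) are polynomially bounded multiples of $\varepsilon$. Intersections thus have rational coordinates with polynomially bounded denominators, and $1/\gamma=n^{O(1)}$. Let $\Lambda$ be the least integer exceeding $2(B+3M)/\gamma$.

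Define the potentials

$$\varphi_s(X,Y)=(P^2-s^2)X+2sY.$$

Along a piece of slope $\sigma$ and horizontal extent $\Delta$, traversed from left to right, $\varphi_s$ increases by

$$\big(P^2+\sigma^2-(\sigma-s)^2\big)\Delta.\tag{3.3}$$

This is positive for every integer $0\le s<P$.

Subdivide each piece into $\lceil\Lambda a\rceil$ edges, where $a$ is the increase (3.3) for the slope of its owner. Subdivide each site edge into a *site path* of $5M$ edges. If the graph is disconnected, join its components in a row by bridges between distinct vertices of degree two.

Give every edge $w=1$, $l=0$ and $c=1$. Let $D(x,s)$ be the increase of $\varphi_s$ from the source to the sink of demand $(x,s)$. Its distance bound is

$$d(x,s)=\lfloor\Lambda D(x,s)\rfloor+3M.$$

The network $G$ is connected and planar, has maximum degree three, and is constructed in deterministic polynomial time.

### 3.2 Proof of inapproximability

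We first show that the type of a demand behaves almost independently of its heights in any $\kappa$ columns.

**Lemma 3.1.** For every type $\theta$, integers $k_1,\dots,k_\kappa$ and functions $g_i:\mathbb Z_P\to[0,1]$,

$$\left|\mathbb E_{x,s}\Big(\mathbf 1_{\tau(s)=\theta}-\frac1{|\Theta|}\Big)\prod_{i=1}^\kappa g_i(x+k_is)\right|\le(1+\ln P)(\kappa/P)^{2^{-\kappa}}+\frac1P.$$

*Proof.* For $\psi:\mathbb Z_P\to\mathbb C$, let $\Gamma_j(\psi)$ be the supremum of $|\mathbb E_{x,s}\psi(s)\prod_{i\le j}g_i(x+k_is)|$ over all integers $k_i$ and complex functions with $|g_i|\le1$. Put $\partial_u\psi(s)=\psi(s+u)\overline{\psi(s)}$.

Substitute $x-k_js$ for $x$ and apply Cauchy–Schwarz in $x$ to remove $g_j$. Expanding the square gives $\Gamma_j(\psi)^2\le\mathbb E_u\Gamma_{j-1}(\partial_u\psi)$. By iteration and Jensen's inequality,

$$\Gamma_\kappa(\psi)^{2^\kappa}\le\mathbb E_{u_1,\dots,u_\kappa}\big|\mathbb E_s\,\partial_{u_1}\cdots\partial_{u_\kappa}\psi(s)\big|.$$

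Take $\psi(s)=\exp(2\pi\mathrm i\,as^{\kappa+1}/P)$ with $a\ne0$ in $\mathbb Z_P$. After differencing, the phase is linear in $s$ with coefficient $a(\kappa+1)!\,u_1\cdots u_\kappa$. Its mean is zero unless some $u_i=0$. Hence $\Gamma_\kappa(\psi)\le(\kappa/P)^{2^{-\kappa}}$.

Now expand the indicator of the interval indexed by $\theta$ in a Fourier series. Its constant coefficient is within $1/P$ of $1/|\Theta|$. The absolute values of its other coefficients sum to at most $\sum_{1\le a<P/2}1/a\le1+\ln P$. □

A set $U$ of sites *serves* a demand if some left-to-right source–sink path in its drawing has all its sites in $U$.

**Lemma 3.2.** For a no-instance, a set $U$ of at most $n^{20}H$ sites serves at most half of the demands.

*Proof.* Let $\bar U$ be obtained from $U$ by reducing the heights $y$ modulo $P$. In this proof all heights are taken modulo $P$.

Call $v$ *dense* at $(k,y)$ if $(k,y,\beta,v)\in\bar U$ for at least $2F/n$ values of $\beta$. Let $p_k(v)$ be the fraction of $y\in\mathbb Z_P$ for which this holds. Counting sites gives $\sum_{k,v}p_k(v)\le n^{21}2^\nu$, so

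$$\mathbb E_\xi\sum_{v\text{ visible to }\xi}\ \sum_kp_k(v)\le n^{21}.\tag{3.4}$$

Call $v$ *listed* if $p_k(v)\ge n^{-22}$ for some $k$. By (3.4), a seed sees at most $n^{43}$ listed variables on average. It therefore sees more than $L$ with probability at most $1/n$.

The listed variables define a list assignment once every list with more than $L$ elements is emptied. By Theorem 2.7, the listed variables satisfy $\Phi_\xi$ with probability at most $2/n$.

For any $x,s$ and any type $\theta$, place the copies as in step (4). Let $Z(x,s,\theta)$ be the sum of the following three quantities.

(a) The indicator that the listed variables satisfy $\Phi_\xi$.

(b) The number of triples $(v,k,k')$, with $0<k'-k<\kappa$, such that $v$ is visible, unlisted, and dense at both $(k,x+ks)$ and $(k',x+k's)$.

(c) The number of ways to choose a leaf and $\kappa-1$ of its copies so that each chosen copy has its site $(k,y,\beta,v)$ in $\bar U$, although $v$ is not dense at $(k,y)$.

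If $U$ serves $(x,s)$, then $Z(x,s,\tau(s))\ge1$. Indeed, if (a) is zero, the serving path contains all $\kappa$ copies of a leaf with an unlisted label. If that label is dense at two of these copies, (b) is positive. Otherwise (c) is positive.

Suppose first that $x,s,\theta$ are independent and uniform. The mean of (a) is at most $2/n$.

For $k\ne k'$, the heights $x+ks$ and $x+k's$ are independent and uniform. By (3.4), the mean of (b) is at most $\kappa n^{-22}n^{21}=\kappa/n$.

For (c), condition on $x,s,\xi$. The copies of a leaf use independent shifts $z_u$. Each copy satisfies the stated condition with probability at most $(2F/n)/F=2/n$. By (3.1), the mean of (c) is at most $1/n$.

Finally, for fixed $\theta$, the function $Z$ is a sum of at most $W$ products of the form in Lemma 3.1, with constant factors allowed. By that lemma and (3.2), replacing the independent type by $\tau(s)$ changes the mean by at most $1/n$. The fraction of served demands is therefore at most $(\kappa+4)/n\le1/2$. □

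The next lemma shows that crossings between drawings create no useful new routes.

**Lemma 3.3.** Let $R$ be a simple path in $G$ from the source to the terminal of demand $(x,s)$. The total original length of its pieces is at least $\Lambda D(x,s)$.

If this total is at most $\Lambda D(x,s)+3M+B$, then $R$ follows a left-to-right source–sink path in the drawing of that demand. Moreover, it traverses the site path of every site on the way.

*Proof.* The path uses none of the bridges added in step (6), and it traverses pieces completely. The signed changes of $\Lambda\varphi_s$ along its pieces sum to $\Lambda D(x,s)$.

Consider a piece of slope $\sigma$ whose owner has slope $s'$, so that $|\sigma-s'|\le1/8$. If it is traversed forwards and $s'=s$, its length is at least the signed change. If it is traversed forwards and $s'\ne s$, then by (3.3) its length exceeds the signed change by at least

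$$\Lambda\big((\sigma-s)^2-(\sigma-s')^2\big)\Delta\ge\Lambda\Big(\frac{49}{64}-\frac1{64}\Big)\gamma>B+3M.$$

If it is traversed backwards, the signed change is negative and its length is at least $\Lambda\gamma/2>B+3M$. This proves the first assertion.

Under the additional hypothesis, all pieces are therefore traversed forwards and have owners of slope $s$. Drawings of equal slope are disjoint, so every piece belongs to $(x,s)$. That drawing has no crossings, so $R$ follows one of its source–sink paths. At each site, $R$ arrives from the left and leaves to the right, and must use the site path. □

**Theorem 3.4.** For a yes-instance, the optimal cost is at most $B/n$.

*Proof.* Take a set of at most $n^62^\nu$ variables satisfying all formulas. At most $n^6K(K+1)H$ sites carry these variables. Set all edges of their site paths to length zero. For large $n$, the cost is at most

$$5Mn^6K(K+1)H\le n^{19}MH=B/n.$$

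Every demand has a left-to-right path using only these sites. Its pieces have total length at most $\Lambda D(x,s)+M$, and it uses fewer than $2M$ link edges. Its length is an integer, and hence is at most $d(x,s)$. □

**Theorem 3.5.** For a no-instance, every feasible solution costs more than $B$.

*Proof.* Suppose that a feasible solution modifies at most $B$ edges. Let $U$ consist of the sites whose site paths contain at least $M$ modified edges. Then $|U|\le n^{20}H$.

Each piece has only one owner. Thus at most $n^{20}H$ demands have $M$ or more modified edges in their own pieces. By (3.2), this is fewer than $P^2/2$ demands.

Take any other demand $(x,s)$, and a simple source–terminal path $R$ of modified length at most $d(x,s)$. Its original length is at most $\Lambda D(x,s)+3M+B$. By Lemma 3.3, it follows the drawing of $(x,s)$. Its pieces therefore have modified length greater than $\Lambda D(x,s)-M$.

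It follows that the site paths on $R$ contain fewer than $4M$ unmodified edges in total. Each has $5M$ edges, so every site on $R$ belongs to $U$. Hence $U$ serves more than half of the demands, contradicting Lemma 3.2. □

The main theorem now follows.

**Theorem 3.6.** There is an absolute constant $\delta>0$ such that approximating the SPIH problem within a ratio of $|V|^\delta$ is NP-hard. This holds even if the network is planar, has maximum degree three, and satisfies $w(e)=1$, $l(e)=0$ and $c(e)=1$ for every edge $e$.

*Proof.* The reduction gives $|V|\le n^C$ for an absolute constant $C$. Put $\delta=1/C$. An algorithm with ratio $|V|^\delta\le n$ returns cost at most $B$ on yes-instances, by Theorem 3.4. It returns cost greater than $B$ on no-instances, by Theorem 3.5. It therefore decides Subset Sum. □

In the *length-constrained Steiner forest* problem, the edges of an undirected graph have nonnegative integer costs and lengths. One seeks a cheapest subgraph in which every given pair is within a common distance bound.

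**Corollary 3.7.** For some constant $\delta'>0$, it is NP-hard to approximate length-constrained Steiner forest on planar graphs within $|V|^{\delta'}$ without violating the distance bound.

*Proof.* In $G$, give all edges of site paths length 0 and all other edges length 1. Give one edge of each site path cost 1 and all other edges cost 0. Equalize the bounds by moving each source to the end of a new pendant edge of cost 0 and suitable length.

For a yes-instance, the paths in Theorem 3.4 give a solution of cost at most $n^{19}H$. By Lemma 3.3, the sites paid for by any feasible solution serve every demand. For a no-instance, Lemma 3.2 therefore shows that the cost exceeds $n^{20}H$. The gap is $n$, and the graph has $n^{O(1)}$ vertices. □

## 4 Conclusions

We have raised the logarithmic lower bound of [19] to a polynomial one, while restricting the network to be planar of maximum degree three. When $l\equiv0$ and $c\equiv1$, setting the edges of a spanning tree to zero is a $(|V|-1)$-approximation whenever any modification is needed. Thus, unless P = NP, the best polynomial-time ratio for the class in Theorem 3.6 is $|V|^{\Theta(1)}$.

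The correct exponent remains open. Our distance bounds grow polynomially with the input, and it would also be interesting to know whether polynomial-factor hardness holds on general unit-length networks with constant distance bounds.

## References

[1] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi, Minimum propositional proof length is NP-hard to linearly approximate, *Journal of Symbolic Logic* 66 (2001) 171–191.

[2] N. Alon, O. Goldreich, J. Håstad and R. Peralta, Simple constructions of almost $k$-wise independent random variables, *Random Structures and Algorithms* 3 (1992) 289–304.

[3] C. Chekuri and R. Jain, Length-constrained network design in planar digraphs, arXiv:2607.25811, 2026.

[4] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, Private information retrieval, *Journal of the ACM* 45 (1998) 965–981.

[5] D. Coppersmith and M. Elkin, Sparse sourcewise and pairwise distance preservers, *SIAM Journal on Discrete Mathematics* 20 (2006) 463–501.

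[6] I. Dinur and S. Safra, On the hardness of approximating label-cover, *Information Processing Letters* 89 (2004) 247–254.

[7] Y. Dodis and S. Khanna, Designing networks with bounded pairwise distance, *Proc. 31st ACM Symposium on Theory of Computing*, 1999, pp. 750–759.

[8] U. Feige, P. Raghavan, D. Peleg and E. Upfal, Computing with noisy information, *SIAM Journal on Computing* 23 (1994) 1001–1018.

[9] W.T. Gowers, A new proof of Szemerédi's theorem, *Geometric and Functional Analysis* 11 (2001) 465–588.

[10] E. Grigorescu, N. Kumar and Y.-S. Lin, Approximation algorithms for directed weighted spanners, arXiv:2307.02774, 2023.

[11] B. Haeupler, Interactive channel capacity revisited, *Proc. 55th IEEE Symposium on Foundations of Computer Science*, 2014, pp. 226–235.

[12] D E. Hershkowitz, R.Z. Huang, R. Jain and M. Korimilli, A little length slack goes a long way in planar length-constrained network design, arXiv:2611.17201, 2026.

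[13] R.M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, 1972, pp. 85–103.

[14] D. Marx, Completely inapproximable monotone and antimonotone parameterized problems, *Journal of Computer and System Sciences* 79 (2013) 144–151.

[15] J. Naor and M. Naor, Small-bias probability spaces: efficient constructions and applications, *SIAM Journal on Computing* 22 (1993) 838–856.

[16] W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, *Journal of Computer and System Sciences* 4 (1970) 177–192.

[17] L.J. Schulman, Coding for interactive communication, *IEEE Transactions on Information Theory* 42 (1996) 1745–1756.

[18] B. Zhang, X. Guan, C. He and S. Wang, Algorithms for the shortest path improvement problems under unit Hamming distance, *Journal of Applied Mathematics* (2013), Article 847317.

[19] B. Zhang, X. Guan, Q. Wang, C. He and S.H. Sackey, The complexity analysis of the shortest path improvement problem under the Hamming distance, *Pacific Journal of Optimization* 11 (2015) 605–618.

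[20] B. Zhang, J. Zhang and L. Qi, The shortest path improvement problems under Hamming distance, *Journal of Combinatorial Optimization* 12 (2006) 351–361.

[21] J. Zhang and Y. Lin, Computation of the reverse shortest-path problem, *Journal of Global Optimization* 25 (2003) 243–261.
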